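# Federated Learning with Finitely Many Client Types: Optimal Adaptation to Arrival and Departure via Archived Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When clients join and leave a federated learning (FL) system, the objective changes and departed clients can no longer be queried. With condition number $\kappa$, gradient descent tolerates such changes but needs order $\kappa$ rounds to halve its error, whereas a static system needs only $\sqrt\kappa$. We determine how much of this acceleration survives.

If clients come in $S$ types, mixed in arbitrarily changing proportions, the optimal number of rounds per halving, down to the heterogeneity level, is $\min\{\kappa,2^{S/2}\sqrt\kappa\}$ up to polylogarithmic factors in $\kappa$. Each type thus costs a factor $\sqrt2$, and acceleration disappears at about $\log_2\kappa$ types. For $M$ recurring populations, we determine the total adaptation cost up to constants, for any amount of heterogeneity. Both rates are attained by starting each round from a weighted average of an archived model and a shared one. Finally, if types are unlimited but at most a fraction $\rho$ of the clients is replaced per round, the optimal tracking lag is $\Theta(\sqrt\kappa+\rho^{1/3}\kappa)$ rounds. The lower bounds hold for all randomized algorithms with any finite number of local steps.

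## 1 Introduction

In dynamic FL, the server seeks the best model for the clients who are present now. Chang et al. (2024) studied this problem with finitely many client types. They proposed to keep an archive of earlier models and to average them into a new initial model whenever the population changes. Their experiments favor this approach, but leave open how much an archive can save and how fast any method can adapt.

**Challenges:** Accelerated methods build momentum by querying the same objective many times. A changing population prevents this, even when the optimum barely moves. Restarting at each change discards the momentum. Training each population separately keeps it, but shares no progress. Lower bounds face a different obstacle: the server can reconstruct the gradient of an absent population by collecting its members' gradients over several rounds.

**Illustrative Examples:** Let $100$ populations with a common optimum appear in adversarial order, with $\kappa=10^6$. Ignoring constants, gradient descent needs $10^6$ rounds to halve the error, and separate accelerated runs need $10^5$. Our method needs $10^4$, which is optimal. Different subsets of a few types already form many populations, and we show that almost all of them can be made costly at once.

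**Contributions:**

- We determine the cost of $S$ client types, including the base of its exponential growth (Theorem 1).
- We give an initial model construction with optimal adaptation cost for $M$ recurring populations, whose optima may differ (Theorem 2).
- We prove a cube-root law for tracking under bounded client turnover, attained by suitably damped server momentum (Theorem 3).

## 2 Related Work

Ruan et al. (2021) analyze the shift of the objective when a device joins or leaves. Chang et al. (2024) allow repeated changes and derive a recursive upper bound on the optimality gap. They give no lower bound, and their analysis does not cover their initialization rule. Eichner et al. (2019) treat cyclically recurring populations with one SGD sequence and a separate average for each population. This is the closest precursor of our archive, but it is not accelerated.

For objectives whose minimizer moves by $\Delta$ per round, Madden et al. (2021) prove tracking error $O(\kappa\Delta)$ for gradient descent and a lower bound $\Omega(\sqrt\kappa\Delta)$. Their matching accelerated method queries outdated objectives, which client departure forbids. Metelev et al. (2023) show that slowly changing communication graphs can prevent accelerated consensus. There the losses are fixed and remain available.

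We use several known tools. The potential behind Lemma 1 extends the linear-coupling analysis of Nesterov's method (Nesterov, 2004; Allen-Zhu & Orecchia, 2017). Lan & Zhou (2018) keep one auxiliary iterate per component under random sampling. Splitting a quadratic chain between two clients is due to Arjevani & Shamir (2015). Random rotations are the standard way to handle general algorithms (Woodworth & Srebro, 2016; for quadratics, see Chewi et al., 2023, and Novoselov et al., 2026). The new ingredients are the additive accounting of accelerated progress across populations, losses built from each client's absences, and the client pattern of Theorem 1.

## 3 Dynamic FL with Client Arrival and Departure

**Populations and Loss Functions:** Client $k$ has a loss $f_k:\mathbb R^d\to\mathbb R$. The *population* in round $t\ge1$ is a finitely supported probability vector $p_t$, and client $k$ is *active* if $p_{t,k}>0$. The objective and its minimizer are

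$$F_t=\sum_k p_{t,k}f_k,\qquad w_t^*=\arg\min F_t .$$

**Local Training and Global Update:** In round $t$, the server observes $p_t$ and serves a model $w_t$. Each active client then evaluates its loss and gradient exactly at up to $Q$ points. These points may depend on everything from earlier rounds and on that client's own answers in the current round. All answers go to the server.

An *algorithm* is any measurable, possibly randomized, rule of this form, with $Q$ finite and independent of $d$. It knows the numerical parameters of the problem class. Its memory and messages are unrestricted. This covers FedAvg, SCAFFOLD and archive-based initialization.

**Adaptation Cost:** The cost of a run is the total number of rounds in which $\|w_t-w_t^*\|>\varepsilon$. We write $\mathrm{Cost}^*$ for the infimum over algorithms of the worst-case expected cost, over all dimensions and all instances in a class.

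## 4 Convergence Analysis

**Assumption 1 (Smoothness and Strong Convexity).** *Each $f_k$ is convex and $L$-smooth, and each $F_t$ is $\mu$-strongly convex.*

We do not require a single client to determine the model, since it may hold only a few labels. Put $\kappa=L/\mu$. Throughout, $\kappa$ exceeds a universal constant, and $c,C>0$ denote universal constants.

**Assumption 2 (Finite Client Types).** *There are at most $S$ types. Clients of the same type have the same loss, and the server knows the types of the active clients.*

**Definition 1 (Heterogeneity Radius).** *An instance has radius $r$ if some $w^\circ$ with $\|w^\circ\|\le R$ satisfies $F_t(w^\circ)-\min F_t\le\mu r^2/2$ for all $t$. It has typewise radius $r$ if, more strongly, $f_k(w^\circ)-\inf f_k\le\mu r^2/2$ for all $k$.*

In either case $\|w_t^*-w^\circ\|\le r$ for all $t$. The following lemma drives our first two upper bounds.

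**Lemma 1.** *Let $G_1,\dots,G_M$ be $L'$-smooth and $\mu$-strongly convex, with $G_i(w^\circ)-\min G_i\le\mu r^2/2$, and put $\kappa'=L'/\mu$. In each round, an adversary names a label $i$ and permits one gradient of $G_i$. Each epoch of the method in Section 5 lasts at most $\min\{17\kappa',7\sqrt{M\kappa'}\}$ rounds, where $M=\infty$ is allowed. Started from $u_0$, its output after $j$ epochs satisfies*

$$\|u_j-w^\circ\|\le2^{-j}\|u_0-w^\circ\|+4r .$$

Proof: See Appendix A. □

**Theorem 1 (Client Types).** *Let $S\ge4$, $\bar S=\min\{S,\log_2\kappa\}$ and $10\sqrt{\bar S}\,r\le\varepsilon\le R/8$. Under Assumptions 1 and 2, with typewise radius $r$ and arbitrary populations,*

$$c\,\bar S^{-6}\;\le\;\frac{\mathrm{Cost}^*}{\min\{\kappa,\;2^{S/2}\sqrt\kappa\}\,\ln(R/\varepsilon)}\;\le\;C\,\bar S^{1/2}.$$

Proof: See Appendix C. □

For fixed $S$, full acceleration survives every pattern of arrivals and departures. At $S=\alpha\log_2\kappa$ with $0<\alpha\le1$, each halving costs $\kappa^{(1+\alpha)/2+o(1)}$ rounds. Beyond $\log_2\kappa$ types, no method improves on gradient descent by more than logarithmic factors.

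When whole populations recur, we can remove the logarithmic gap and treat accuracies below the heterogeneity radius.

**Theorem 2 (Recurring Populations).** *Suppose that $p_t$ takes at most $M$ values, in any order. Let $r\ge0$, $\varepsilon\le R/8$ and*

$$\Lambda(r)=\underbrace{\min\{\kappa,\sqrt{M\kappa}\}\,\ln\frac R\varepsilon}_{(a)}+\underbrace{M\sqrt\kappa\,\ln\max\Big\{1,\frac r\varepsilon\Big\}}_{(b)} .$$

*Under Assumption 1, with radius $r$, we have $c\,\Lambda(r/20)\le\mathrm{Cost}^*\le C\,\Lambda(20r)$.*

Proof: See Appendix D. □

Term (a) is the cost of learning what the populations share, and grows only as $\sqrt M$. Term (b) is the cost of learning how their optima differ, which must be paid separately for each population. Neither term depends on how often the population changes.

If nothing recurs, acceleration must come from slow turnover.

**Assumption 3 (Bounded Turnover).** *For some $\rho\in(0,1]$ and all $t$, we have $\frac12\|p_{t+1}-p_t\|_1\le\rho$. Moreover, $\|\nabla f_k(w_t^*)\|\le\zeta$ for every client active in round $t$ or $t+1$.*

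**Theorem 3 (Cube-Root Law).** *Let $N_\rho=\max\{\sqrt\kappa,\,6\rho^{1/3}\kappa\}$. Under Assumptions 1 and 3, the server momentum method of Section 5 satisfies*

$$\|w_t-w_t^*\|\le 2\sqrt\kappa\,e^{-(t-1)/(32N_\rho)}\|w_1-w_1^*\|+384\,N_\rho\,\frac{\rho\zeta}\mu .$$

*Conversely, for every algorithm there are an instance with $w_1^*=0$ and a round $T$ such that $\mathbb E\|w_T-w_T^*\|\ge c\,N_\rho\,\rho\zeta/\mu$.*

Proof: See Appendix E. □

The optimum moves by $O(\rho\zeta/\mu)$ per round, so $N_\rho$ is the unavoidable lag. Full acceleration survives exactly when $\rho=O(\kappa^{-3/2})$.

All three upper bounds are deterministic and use $Q=1$. All three lower bounds use quadratic losses, allow any finite $Q$, and hold even when the whole client pattern is announced in advance.

## 5 Initial Model Construction for Optimal Adaptation

**Motivation:** In $n$ steps, an accelerated method makes progress proportional to $n^2$. If population $i$ appears $n_i$ times, we would like to collect $\sum_i n_i^2$, however the visits are interleaved.

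**Intuition:** Nesterov's method maintains two sequences. One has small loss, a property specific to the objective. The other approaches the optimum, a property that similar populations share. We archive the first sequence for each population and share the second.

**Initial Model Construction:** An epoch starts from a model $u$, with shared model $z=u$ and all counters $n_i=0$. When label $i$ appears, increase $n_i$ by one, call the result $n$, and form the initial model

$$y=\frac{n-1}{n+1}\,x_i+\frac2{n+1}\,z .$$

Here $x_i$ is the archived model for label $i$. On the first visit, $y=z$.

**Training and Archiving:** Obtain $g=\nabla G_i(y)$ and set

$$x_i\leftarrow y-\frac g{L'},\qquad z\leftarrow z-\frac{n\,g}{2L'},\qquad A_i\leftarrow\frac{n(n+1)}{4L'} .$$

Unvisited labels have $A_i=0$. Once $\mu\sum_iA_i\ge8$, the epoch ends and outputs $\sum_iA_ix_i/\sum_iA_i$, which starts the next epoch. The method does not need to know $M$.

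**Choice of Labels:** In Theorem 2, the label is the population. In Theorem 1, it is the set of active types. If types are not declared, the pilot gradients of Chang et al. (2024), collected client by client, identify them whenever different types have different gradients at the pilot model.

**Server Momentum under Turnover:** For Theorem 3, put $\theta=N_\rho/\kappa$. If $\theta>1/4$, use gradient descent with step $1/L$. Otherwise set $\beta=1-\theta$, $v_1=0$ and

$$v_{t+1}=\beta v_t-\frac1{2L}\nabla F_t(w_t+\beta v_t),\qquad w_{t+1}=w_t+v_{t+1}.$$

## 6 Comparison with Baselines

The table gives rounds per halving in the first two rows and tracking lag in the last. The baseline is the better of gradient descent and a separate accelerated run for each label. Constants are omitted, as are logarithmic factors in the first row.

| Client pattern | Baseline | Static lower bound | Optimal rate |
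|---|---|---|---|
| $S$ types | $\min\{\kappa,2^S\sqrt\kappa\}$ | $\sqrt\kappa$ | $\min\{\kappa,2^{S/2}\sqrt\kappa\}$ |
| $M$ populations | $\min\{\kappa,M\sqrt\kappa\}$ | $\sqrt\kappa$ | $\min\{\kappa,\sqrt{M\kappa}\}$ |
| Turnover $\rho$ | $\kappa$ | $\sqrt\kappa$ | $\sqrt\kappa+\rho^{1/3}\kappa$ |

**Results and Takeaways:** The exponential cost arises because types must cooperate to determine the model. If every type is itself $\mu$-strongly convex, we may label each round by one active type. Lemma 1 then gives $O(\sqrt{S\kappa})$ rounds per halving. Individual and population-level strong convexity therefore differ exponentially in $S$.

## 7 Conclusion

We determined how much acceleration survives client arrival and departure in terms of the number of types, the number of populations, and the turnover rate. Averaging an archived model with a shared one attains the first two rates.

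The results assume exact gradients, and Theorem 1 treats clients of one type as identical. Its upper bound also reweights the active types. The optimal rate for arbitrary type proportions when the server sees only the gradient of $F_t$ remains open, as does the smallest sufficient archive.

## A Proof of Lemma 1

Within an epoch, consider

$$\Psi=\sum_iA_i\big(G_i(x_i)-G_i(w^\circ)\big)+\tfrac12\|z-w^\circ\|^2 .$$

At the $n$-th visit to label $i$, put $a=n/(2L')$ and mark updated quantities by $+$. Then $A_i^+=A_i+a$, $A_i^+y=A_ix_i+az$ and $a^2\le A_i^+/L'$. The tangent inequality at $y$, applied to $x_i$ and $w^\circ$, gives

$$A_i^+G_i(y)\le A_iG_i(x_i)+aG_i(w^\circ)+a\langle g,z-w^\circ\rangle .$$

Smoothness gives $G_i(x_i^+)\le G_i(y)-\|g\|^2/(2L')$. Also,

$$a\langle g,z-w^\circ\rangle=\tfrac12\|z-w^\circ\|^2-\tfrac12\|z^+-w^\circ\|^2+\tfrac12a^2\|g\|^2 .$$

The terms of the other labels do not change, so $\Psi^+\le\Psi$. Thus $\Psi\le\frac12\|u-w^\circ\|^2$ throughout the epoch.

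Let $x_i^*$ minimize $G_i$. Strong convexity gives $\|x_i^*-w^\circ\|\le r$ and

$$\|x_i-w^\circ\|^2\le2\|x_i-x_i^*\|^2+2r^2\le\tfrac4\mu\big(G_i(x_i)-G_i(w^\circ)\big)+4r^2 .$$

Average with weights $A_i/A$, where $A=\sum_iA_i\ge8/\mu$. The output $u^+$ satisfies $\|u^+-w^\circ\|^2\le\frac14\|u-w^\circ\|^2+4r^2$. Hence $\|u^+-w^\circ\|\le\frac12\|u-w^\circ\|+2r$, and iteration gives the error bound.

After $\ell$ rounds of an epoch, $A\ge\ell/(2L')$. By Cauchy–Schwarz, also $A\ge\ell^2/(4L'M)$. The epoch therefore ends within $\lceil\min\{16\kappa',\sqrt{32M\kappa'}\}\rceil$ rounds. □

## B Hard Instances from Client Absences

Our instances reveal one coordinate per round. Each client couples the coordinates revealed while it is absent. These couplings supply strong convexity without speeding up discovery.

Fix an integer $T\ge1$ and a real $N\ge2$. Put $q=1-1/N$ and $m_v=(1-q)q^{v-1}$. For a bounded sequence $\phi=(\phi_v)_{v\ge1}$, with the convention $\phi_v=0$ for $v\le0$, define

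$$\|\phi\|_m^2=\sum_{v\ge1}m_v\phi_v^2,\qquad(B\phi)_v=\phi_{v-1}.$$

Then $\|B\phi\|_m=\sqrt q\,\|\phi\|_m$.

Two *anchor* clients are always active, with weight $1/4$ each. The remaining weight $1/2$ is spread over *ordinary* clients according to a probability vector $\pi_t$. The population is frozen after round $T$.

An *absence interval* of an ordinary client is a maximal interval of $\{0,1,2,\dots\}$ containing no round in $[1,T]$ at which it is active. Each client has an energy:

- For an ordinary client, $E_k(\phi)=\min_\chi\|\phi-\chi\|_m^2$, over sequences $\chi$ with $\chi_0=0$ that are constant on each of its absence intervals.
- For the anchor of parity $b\in\{0,1\}$, the energy is $\sum_{v\ge1,\ v\equiv b\ (\mathrm{mod}\ 2)}m_v(\phi_v-\phi_{v-1})^2$.

Put $H_t(\phi)=\|\phi-B\phi\|_m^2+\sum_k\pi_{t,k}E_k(\phi)$.

We may split each client into finitely many copies that share its weight in a time-dependent way. Each copy has a fixed *offset* $s\in\mathbb R$. Let $\bar s_t$ be the weighted mean offset in round $t$.

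**Lemma 2.** *Suppose that*

$$\|\phi\|_m^2\le\frac\kappa{64}H_t(\phi)\quad\text{for all }\phi\text{ and all }t\le T.\tag{1}$$

*For every $Q$ there is a distribution over nonnegative quadratic losses satisfying Assumption 1 such that:*

1. *$\|w_t^*\|=\sqrt2\,|\bar s_t|$. A copy with offset $s$ has loss $\frac32\mu s^2$ at $0$. At $w_t^*$, its loss is $\frac32\mu(s-\bar s_t)^2$ and its gradient has norm $3\mu|s-\bar s_t|$.*
2. *For every algorithm with query limit $Q$, with probability at least $1/2$, all $t\le T$ satisfy $\|w_t-w_t^*\|\ge|\bar s_t|\,e^{-T/N}/\sqrt2$.*

Proof: **Losses.** For $x=(x_0,\dots,x_{T+1})$, define

$$\phi_v(x)=\frac{x_v}{\sqrt{m_v}}-x_0\quad(1\le v\le T),\qquad\phi_v(x)=\frac{x_{T+1}}{q^{T/2}}-x_0\quad(v>T).$$

The vector $a=(\sqrt{m_1},\dots,\sqrt{m_T},q^{T/2})$ has unit norm, and $\|\phi(x)\|_m=\|(x_1,\dots,x_{T+1})-x_0a\|$. Hence

$$\|\phi(x)\|_m^2\le2\|x\|^2,\qquad\|x\|^2\le2\|\phi(x)\|_m^2+3x_0^2 .$$

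Give a copy with energy $E$ and offset $s$ the loss

$$f(x)=\tfrac L{16}E(\phi(x))+\tfrac{3\mu}2(x_0-s)^2 .$$

Every energy is a nonnegative quadratic form bounded by $2\|\phi\|_m^2$. So $f$ is convex, with smoothness at most $L/2+3\mu\le L$. By (1), the quadratic part of $F_t$ is at least

$$\tfrac L{64}H_t(\phi(x))+\tfrac{3\mu}2x_0^2\ge\tfrac\mu2\|x\|^2 .$$

The minimizer is $\bar s_t(1,a)$, where $\phi=0$. This proves Assumption 1 and claim 1 for these losses.

**Invariant subspaces.** Let $V_\ell=\operatorname{span}(e_0,\dots,e_\ell)$. The anchor of parity $b$ has no term joining $x_\ell$ to $x_{\ell+1}$ when $\ell\equiv b$, so its Hessian then preserves $V_\ell$.

An ordinary energy is a sum of one term per absence interval. Each term involves only the coordinates in its interval, with indices above $T$ read as $T+1$. Indeed, on an interval not containing $0$, the free constant absorbs $-x_0$. If the client is active in round $t$, all its intervals avoid $t$, so its Hessian preserves $V_t$.

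In round $t$, process first the queries of the anchor with the parity of $t-1$, at *level* $t-1$. Then process all other queries, at level $t$. This order is valid because clients do not see one another's current answers. Levels never decrease, and a query at level $\ell$ meets a Hessian that preserves $V_\ell$.

**Random rotation.** Let $J$ bound the number of queries and served models in rounds $1,\dots,T$, and put $D=4(T+2)J$. Extend each loss to matrices $X\in\mathbb R^{(T+2)\times D}$ by summing it over columns, with offset $s$ in the first column and $0$ in the others. Its gradient is $AX-3\mu s\,e_0u^\top$, where $A$ is its original Hessian and $u$ is the first basis vector of $\mathbb R^D$.

Compose all losses with one uniformly random isometry $U:\mathbb R^{(T+2)D}\to\mathbb R^{(T+2)\times D}$. Assumption 1 and claim 1 are preserved, and $Uw_t^*=\bar s_t(1,a)u^\top$.

Fix the algorithm's random seed and reveal $U$ gradually. For each queried or served point $w$, reveal $Uw$. For each resulting matrix gradient $Y$, reveal $U^{-1}Y$. These data determine all answers. Let $W$ be the subspace on which $U$ has been revealed. Each revealed vector is the image or preimage of a vector determined by the past. So, conditionally on the past, $U$ remains uniform among the isometries extending its restriction to $W$.

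In particular, when a point adds a new direction orthogonal to $W$, the image of that direction is uniform on the unit sphere of $(UW)^\perp$. We may generate it by projecting and normalizing a fresh standard Gaussian matrix.

Draw $J$ such matrices in advance, and let $\mathcal G\subset\mathbb R^D$ be the span of their rows. At level $\ell$,

$$UW\subset\{xu^\top:x\in V_\ell\}+\{X:\text{all rows of }X\text{ lie in }\mathcal G\}.$$

This follows by induction: a new point adds at most one Gaussian matrix to the span, and the queried gradient map preserves the right side.

Since $\ell\le T$, the last row of $Uw_t$ lies in $\mathcal G$. The last row of $Uw_t^*$ is $\bar s_tq^{T/2}u^\top$. Therefore

$$\|w_t-w_t^*\|\ge|\bar s_t|\,q^{T/2}\operatorname{dist}(u,\mathcal G).$$

The subspace $\mathcal G$ is uniformly distributed and has dimension $D/4$. The squared projection of $u$ onto it has mean $1/4$, so Markov's inequality gives $\operatorname{dist}^2(u,\mathcal G)\ge1/2$ with probability at least $1/2$. Finally, $q^{T/2}\ge e^{-T/N}$ because $N\ge2$. □

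**Consequence.** Give every client the offset $R/\sqrt2$. All losses then vanish at one point of norm $R$, so the typewise radius is $0$. For $\varepsilon\le R/8$, take $T=\lceil N\ln(R/(2\varepsilon))\rceil-1$. If (1) holds, then with probability at least $1/2$ all $T$ served models have error above $\varepsilon$. Thus

$$\mathrm{Cost}^*\ge T/2\ge cN\ln(R/\varepsilon).\tag{2}$$

The next lemma helps verify (1).

**Lemma 3.** *Let $1\le\ell\le N$ and $I\ge1$ be integers. Suppose that a bounded sequence $\chi$ has at most $I$ jumps $\chi_v\ne\chi_{v-1}$ among any $\ell$ consecutive indices. If $\|\phi-\chi\|_m^2\le\eta$ and $\|\phi-B\phi\|_m^2\le\eta$, then $\|\phi\|_m^2\le169\,IN^2\eta/\ell$.*

Proof: Let $\delta=\chi-B\chi$, so $\|\delta\|_m\le3\sqrt\eta$. Each entry of $\chi-B^\ell\chi=\sum_{i=0}^{\ell-1}B^i\delta$ has at most $I$ nonzero summands. By Cauchy–Schwarz, $\|\chi-B^\ell\chi\|_m^2\le I\ell\|\delta\|_m^2$. On the other hand,

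$$\|\chi-B^\ell\chi\|_m\ge(1-q^{\ell/2})\|\chi\|_m\ge\frac\ell{4N}\|\chi\|_m .$$

Hence $\|\phi\|_m\le\sqrt\eta+12N\sqrt{I\eta/\ell}\le13N\sqrt{I\eta/\ell}$. □

## C Proof of Theorem 1

**Upper bound.** Suppose first that $S\le\log_2\kappa$. Label each round by its set $K$ of active types, and let $G_K$ be the sum of their losses, one per type. This function is $SL$-smooth. It is $\mu$-strongly convex because $G_K-F_t$ is convex. Moreover, $G_K(w^\circ)-\min G_K\le S\mu r^2/2$.

Apply Lemma 1 from $u_0=0$ for $\lceil\log_2(2R/\varepsilon)\rceil$ epochs, each of at most $7\sqrt{2^SS\kappa}$ rounds. The output is within $\varepsilon/2+4\sqrt S\,r+r\le\varepsilon$ of every $w_t^*$, and the server serves it forever.

If $S>\log_2\kappa$, apply Lemma 1 to the functions $F_t$ themselves, with epochs of at most $17\kappa$ rounds.

**A hard pattern.** We use $n\ge2$ ordinary types, of which $h=\lfloor n/2\rfloor$ are active at a time. For $h\le j\le n$, let $\ell_j$ be the largest power of two not exceeding $\binom jh$. The pattern has period $\ell=\ell_n$, where $2^n/(4n)\le\ell\le2^n$ and $\ell\ge2$.

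Divide one period into nested blocks, each carrying a set of types. The whole period is the block of level $n$ and carries all $n$ types. A block of level $j>h$ splits into $b_j=\ell_j/\ell_{j-1}\le2n$ consecutive children of equal length. Each child independently deletes one uniformly random type from its parent's set.

Blocks of level $h$ are single rounds, and $\pi_t$ is uniform on the set carried by round $t$. A type missing from a block's set is absent throughout that block.

Fix a set $K$ of $h$ types. Let $Z_j$ count the blocks of level $j$ whose sets contain $K$. Then $Z_n=1$. Given levels $j$ and above, $Z_{j-1}$ is binomial, with $b_jZ_j$ trials and success probability

$$\frac{j-h}j=\binom{j-1}h\Big/\binom jh .$$

Put $\omega_j=\ell_j/\binom jh\in(1/2,1]$ and $Y_j=\omega_jZ_j$. For $\lambda,\omega\in[0,1]$ we have $e^{\lambda\omega}-1\le\omega(\lambda+\lambda^2)$. Therefore

$$\mathbb E\big[e^{\lambda Y_{j-1}}\mid Z_j\big]\le\exp\Big(b_jZ_j\tfrac{j-h}j\,\omega_{j-1}(\lambda+\lambda^2)\Big)=e^{(\lambda+\lambda^2)Y_j}.$$

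Starting from $\lambda=1/(4n)$, at most $n$ iterations of $\lambda\mapsto\lambda+\lambda^2$ stay at most $1/(2n)$. Thus $\mathbb Ee^{Y_j/(4n)}\le2$, which gives $\Pr[Z_j\ge16n^2]\le2e^{-2n}$.

Since $2n2^ne^{-2n}<1$, some outcome has $Z_j<16n^2$ for every $K$ and every $j>h$. Fix this outcome and repeat it periodically.

**Verifying (1).** Let $K$ be the set of ordinary types active in round $t$. Partition each period into two kinds of pieces:

- maximal blocks whose sets do not contain $K$;
- single rounds whose sets equal $K$.

Every piece is a child of a block whose set contains $K$. So there are at most $n\cdot16n^2\cdot2n=32n^4$ pieces per period.

Given $\phi$, let $\chi^k$ attain the minimum in $E_k(\phi)$. On a piece of the first kind, choose $k\in K$ absent throughout it and set $\chi=\chi^k$, which is constant there. On a piece of the second kind, set $\chi=\phi$. Then $\chi$ jumps only at the starts of pieces, and

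$$\|\phi-\chi\|_m^2\le\sum_{k\in K}E_k(\phi)\le\tfrac n2H_t(\phi).$$

Provided $N\ge\ell$, Lemma 3 gives $\|\phi\|_m^2\le2704\,n^5N^2H_t(\phi)/\ell$. Choose

$$N=\frac{\sqrt{\ell\kappa}}{416\,n^{5/2}}\ge\frac{2^{n/2}\sqrt\kappa}{832\,n^3}.$$

If $416^2n^52^n\le\kappa$, then $N\ge\ell$ and (1) holds for every $T$.

Let $n$ be the largest integer in $[2,S-2]$ with $416^2n^52^n\le\kappa$. It exists because $\kappa$ is large, and $n\le\bar S$. Including the anchors, there are at most $S$ types. If $n=S-2$, then $N\ge c\,2^{S/2}\sqrt\kappa/\bar S^3$. Otherwise maximality gives $2^{n/2}\ge c\sqrt\kappa/n^{5/2}$, so $N\ge c\kappa/\bar S^6$. Inequality (2) completes the proof. □

## D Proof of Theorem 2

**Upper bound.** Label rounds by their populations and run $\lceil\log_2(2R/\varepsilon)\rceil$ epochs from $0$. By Lemma 1, the output $u$ is within $\varepsilon/2+5r$ of every optimum. If $10r\le\varepsilon$, serve $u$ forever.

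Otherwise $u$ is within $10r$ of every optimum. Start a separate copy of the method from $u$ for each population, and advance it only when that population appears. Apply Lemma 1 to each copy with one label, $w^\circ$ equal to its optimum, and radius $0$. After at most $7\sqrt\kappa\lceil\log_2(10r/\varepsilon)\rceil$ visits, the copy has an $\varepsilon$-accurate model, which is served on all later visits. The total cost is at most $C\Lambda(20r)$.

**Lower bound, term (a).** Let $\ell=\min\{M,\lfloor\kappa/150^2\rfloor\}$. Let $\ell$ ordinary clients take turns, one per round, and put $N=\sqrt{\ell\kappa}/150\ge\max\{\ell,2\}$.

For the client $k$ active in round $t$, the sequence attaining $E_k(\phi)$ jumps only at its active rounds and immediately after them. Lemma 3 with $I=2$ gives

$$\|\phi\|_m^2\le338N^2H_t(\phi)/\ell\le\kappa H_t(\phi)/64 .$$

Inequality (2) now gives term (a).

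**Lower bound, term (b).** We may assume $r>20\varepsilon$. Use the preceding pattern with $\ell=1$, $N=\sqrt\kappa/150$, all offsets $r/\sqrt3$, and $T=\lceil N\ln(r/(\sqrt6\,\varepsilon))\rceil-1$.

Draw $M$ independent instances from Lemma 2, on disjoint sets of clients, and present each for $T$ rounds. By claim 1, the combined instance has radius $r$ with $w^\circ=0$. For each instance, the others act only as independent randomness. Claim 2 therefore shows that each contributes expected cost at least $T/2$. The total is at least $cM\sqrt\kappa\ln(r/\varepsilon)$.

The larger of the two lower bounds is at least half their sum. □

## E Proof of Theorem 3

### E.1 Upper Bound

Put $\Delta=2\rho\zeta/\mu$. Since $\nabla F_{t+1}(w_t^*)=\sum_k(p_{t+1,k}-p_{t,k})\nabla f_k(w_t^*)$, we have

$$\|\nabla F_{t+1}(w_t^*)\|\le\mu\Delta,\qquad\|w_{t+1}^*-w_t^*\|\le\Delta .$$

If $\theta>1/4$, gradient descent contracts the distance to the current optimum by $1-1/\kappa$. Its error is at most $(1-1/\kappa)^{t-1}\|w_1-w_1^*\|+\kappa\Delta$, which suffices because $\kappa<4N_\rho$.

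Now let $\theta\le1/4$. Note that $\theta^2\kappa\ge1$ and $\rho\le\theta^3/216$. Divide all losses by $2L$. The step size becomes $1$, the smoothness $1/2$, and the strong convexity $1/(2\kappa)$.

**Delayed weights.** For the analysis only, we admit arriving clients gradually. Define, coordinatewise,

$$\tilde p_1=p_1,\qquad\tilde p_{t+1}=\min\big\{p_{t+1},\ (1-\tfrac\theta8)\tilde p_t+\tfrac\theta8p_t\big\}.$$

Then $0\le\tilde p_t\le p_t$. The deficit $\delta_t=\|p_t-\tilde p_t\|_1$ satisfies $\delta_{t+1}\le\rho+(1-\theta/8)\delta_t$. Hence $\delta_t\le8\rho/\theta\le\theta^2/20$.

**Potential.** Fix $t$, write $w=w_t$, $v=v_t$, $a=w_t^*$, and set

$$D_k(x)=f_k(x)-f_k(a)-\langle\nabla f_k(a),x-a\rangle\ge0 .$$

Let $F=\sum_kp_{t,k}D_k=F_t-\min F_t$ and $\tilde F=\sum_k\tilde p_{t,k}D_k$. With $z=w+\beta v/\theta$, define

$$\Phi_t=\tfrac{\theta^2}2\|z-a\|^2+\tfrac\beta2\|v\|^2+2\beta\tilde F(w).$$

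This potential controls the error:

$$\theta\|w-a\|\le\theta\|z-a\|+\beta\|v\|\le2\sqrt{\Phi_t}.\tag{3}$$

**Updating the iterates.** Put $y=w+\beta v$, $g=\nabla F(y)$ and $e=\nabla(F-\tilde F)(y)$. The function $F-\tilde F$ is nonnegative and $(\delta_t/2)$-smooth, so $\|e\|^2\le\delta_tF(y)$.

We have $w^+=y-g$, $v^+=\beta v-g$, $z^+=z-g/\theta$ and $z-y=\beta^2v/\theta$. By convexity and smoothness, the three terms of $\Phi_t$ increase by at most

$$\begin{aligned}
&-\theta F(y)-\beta^2\langle g,v\rangle+\tfrac12\|g\|^2,\\
&-\tfrac12\beta(1-\beta^2)\|v\|^2-\beta^2\langle g,v\rangle+\tfrac\beta2\|g\|^2,\\
&2\beta\big(\langle g-e,\beta v-g\rangle+\tfrac14\|g\|^2\big).
\end{aligned}$$

In the sum, the terms in $\langle g,v\rangle$ cancel. The coefficient of $\|g\|^2$ is $\frac12-\beta\le-\frac14$, and that of $\|v\|^2$ is at most $-\theta/2$. The terms containing $e$ total at most

$$2\|e\|\|v\|+2\|e\|\|g\|\le\tfrac\theta4\|v\|^2+\tfrac14\|g\|^2+\tfrac5\theta\|e\|^2 .$$

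Since $5\|e\|^2/\theta\le\theta F(y)/4$, the total increase is at most $-\frac34\theta F(y)-\frac14\theta\|v\|^2$.

**Updating the weights.** We have $\tilde p_{t+1}\le\tilde p_t+\frac\theta8p_t$ and $F(w^+)\le F(y)$. Replacing the weights therefore adds at most $\theta F(y)/4$. The resulting potential $\Phi'$, still centered at $a$, satisfies

$$\Phi'\le\Phi_t-\tfrac\theta2\big(F(y)+\tfrac12\|v\|^2\big).$$

Strong convexity gives $\|y-a\|^2\le4\kappa F(y)$. Smoothness and nonnegativity give $\tilde F(w)\le F(w)\le2F(y)+\frac12\|v\|^2$. Thus

$$\Phi_t\le(4\theta^2\kappa+4)F(y)+\tfrac52\|v\|^2\le8\theta^2\kappa\big(F(y)+\tfrac12\|v\|^2\big),$$

and so $\Phi'\le(1-1/(16N_\rho))\Phi_t$.

**Moving the center.** Let $b=w_{t+1}^*$ and $G=\sum_k\tilde p_{t+1,k}f_k$. Since $F_{t+1}-G$ is $(\delta_{t+1}/2)$-smooth,

$$\|\nabla G(a)-\nabla G(b)\|\le\frac\Delta{2\kappa}+\frac{\delta_{t+1}\Delta}2\le\theta^2\Delta .$$

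By convexity of $G$, replacing $a$ by $b$ increases $\sum_k\tilde p_{t+1,k}D_k(w^+)$ by at most $\langle\nabla G(a)-\nabla G(b),w^+-b\rangle$. Inequality (3) also holds for $w^+$ and $\Phi'$. So the third term of the potential increases by at most $2\theta\Delta(2\sqrt{\Phi'}+\theta\Delta)$. The first increases by at most $\theta\Delta\sqrt{2\Phi'}+\theta^2\Delta^2/2$. Consequently,

$$\sqrt{\Phi_{t+1}}\le\sqrt{\Phi'}+3\theta\Delta\le\Big(1-\frac1{32N_\rho}\Big)\sqrt{\Phi_t}+3\theta\Delta .$$

Finally, $\Phi_1\le\|w_1-w_1^*\|^2$ and $1/\theta\le\sqrt\kappa$. Iterating and applying (3) proves the upper bound.

### E.2 Lower Bound

Let $n=\lceil1/\rho\rceil$ and $\tau=\lceil n^{1/3}\rceil\le\min\{n,3\rho^{-1/3}\}$. In the setting of Appendix B, let $\pi_t$ be uniform on the clients $t,\dots,t+n-1$. In each round, the oldest ordinary client is replaced.

**Verifying (1).** Write $H=H_t(\phi)$. The $\tau$ youngest clients are absent on $[0,t-\tau]$, and the $\tau$ oldest are absent on $[t+\tau,\infty)$. Each group has $\pi_t$-weight $\tau/n\ge\tau^{-2}$. Hence, for some constant $\gamma$,

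$$\|\phi\,\mathbf 1_{v\le t-\tau}\|_m\le\tau\sqrt H,\qquad\|(\phi-\gamma)\mathbf 1_{v\ge t+\tau}\|_m\le\tau\sqrt H .$$

Since $\|\phi-B^{3\tau}\phi\|_m\le3\tau\sqrt H$, the first bound gives $\|\phi\,\mathbf 1_{v<t+2\tau}\|_m\le4\tau\sqrt H$. On the overlap $O=[t+\tau,t+2\tau)$, it follows that $|\gamma|\,\|\mathbf 1_O\|_m\le5\tau\sqrt H$.

If $\tau\le N$, then

$$\|\mathbf 1_{v\ge t+\tau}\|_m^2=\frac{\|\mathbf 1_O\|_m^2}{1-q^\tau}\le\frac{2N}\tau\|\mathbf 1_O\|_m^2 ,$$

and therefore $\|\phi\|_m\le5\tau\sqrt H+5\sqrt{2N\tau H}\le13\sqrt{N\tau H}$.

For any $N$, we also have $\|\phi\|_m\le\|\phi-B\phi\|_m/(1-\sqrt q)\le2N\sqrt H$. Together these give $\|\phi\|_m^2\le169N\min\{N,\tau\}H$. So (1) holds for

$$N=\max\Big\{\frac{\sqrt\kappa}{104},\ \frac\kappa{104^2\,\tau}\Big\}\ge cN_\rho .$$

**Moving the optimum.** Take $T=\lceil N\rceil+1$ and $\sigma=\zeta/(5\mu)$. Split every client, including the anchors, into copies $i=0,1,\dots,T$ with offsets $i\sigma$. In round $t\le T$, give copy $i$ the share

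$$\max\{0,\ 1-|i-(t-1)\rho/2|\}$$

of that client's weight. These shares sum to one, and $\bar s_t=\sigma\rho(t-1)/2$. In particular, $w_1^*=0$.

In total variation, the shares change by at most $\rho/2$ per round, and the client weights change by at most $1/(2n)\le\rho/2$. So the turnover is at most $\rho$. A copy active in round $t$ or $t+1$ has offset within $3\sigma/2$ of $\bar s_t$. By claim 1 of Lemma 2, its gradient at $w_t^*$ has norm at most $\zeta$. Assumption 3 therefore holds.

Since $\bar s_T\ge\sigma\rho N/2$ and $T\le2N$, claim 2 gives

$$\mathbb E\|w_T-w_T^*\|\ge\frac12\cdot\frac{\sigma\rho N}2\cdot\frac{e^{-2}}{\sqrt2}\ge c\,N_\rho\,\frac{\rho\zeta}\mu .$$

This expectation includes the random losses, so some fixed instance satisfies the same bound. □
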